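# The Minimax Relation between Robustness and Adaptivity in Learning from Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that tracks a drifting mean in a stream with a fraction $\varepsilon$ of outliers is expected to pay twice. It pays a tracking error, which grows with the drift, and a bias of order $\varepsilon$, which no amount of data removes. We show that this picture fails when the outlier distribution is arbitrary and unknown but constant in time. Let the mean lie in a bounded subset of $\mathbb R^d$, move by at most $v\le(d/T)^{1/4}$ per step, and have standard deviation at least $\Delta$ over $T$ steps. We prove that the minimax error is, up to logarithmic factors,
$$(dv)^{1/3}+\sqrt{\frac dT}+\min\left\{\varepsilon,\ \sqrt{\frac d{T\Delta^2}}+\sqrt{\frac{d^2v}{T\Delta^5}}\right\}.$$
Thus drift eliminates the bias, even when outliers are the majority and even when the drift is smaller than the tracking error. A polynomial-time algorithm achieves the improvement without knowing $v$, $\Delta$, the outlier distribution or the shape of the inlier distribution. We also determine the rate for an abrupt change and bound the cost of an unknown $\varepsilon$. Finally, for Gaussian mixtures with moving outliers, we show that the unavoidable bias is $\varepsilon$ times the ratio of the speed of the outliers to that of the signal, capped at $\varepsilon$.

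## 1 Introduction

### 1.1 Purpose of this paper

Fukushima, Nitanda and Yamanishi (2020) asked for a quantitative account of the tradeoff between *robustness* to outliers and *adaptivity* to changes. In their model each observation comes from a changing true distribution with probability $\alpha$, and from a fixed noise distribution with probability $\varepsilon=1-\alpha$. They analyzed one algorithm, SRA, which runs stochastic approximation and discards large updates. Their analysis assumes uniform noise and an abrupt change. They left open gradual changes, other noise distributions and adaptive step sizes.

We ask what the best possible algorithm can do, for arbitrary noise and for both kinds of change. The natural guess is the tracking error for clean data plus the classical bias $\varepsilon$. This guess is wrong, and the reason is already visible in one dimension. Suppose the mean jumps from $\theta^1$ to $\theta^2$ and the noise has finite variance. The first two moments of the stream then change by
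$$\alpha(\theta^2-\theta^1)\qquad\text{and}\qquad\alpha(\theta^2-\theta^1)(\theta^2+\theta^1).$$
The noise cancels, and the ratio gives $\theta^1+\theta^2$ exactly. Our purpose is to turn this observation into a minimax theory for unknown paths in any dimension.

### 1.2 Related work

#### 1.2.1 Robust learning from non-stationary streams

For a constant Gaussian mean, the minimax error in the model of Huber (1964) is $\sqrt{d/T}+\varepsilon$ (Chen et al. 2018). The guarantees we know for changing streams also keep a term that does not vanish at a fixed contamination level.

Sankararaman and Narayanaswamy (2023) analyzed clipped stochastic gradient descent under drift and corruption. Schick and Mitter (1994) studied filtering with a known outlier distribution as $\varepsilon\to0$. Chen et al. (2022) allowed adversarial outliers, with excess risk of order $\varepsilon\log(1/\varepsilon)$. Li and Yu (2021) and Tang et al. (2026) studied change detection when the outlier distribution may vary freely with time. In that model, changes smaller than about $\varepsilon$ cannot be detected.

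#### 1.2.2 Identification by differencing

Consistency at a fixed $\varepsilon$ is possible if the *shape* of the outlier distribution is restricted (Carpentier et al. 2021; Diakonikolas et al. 2026). We leave the shape free and restrict only its variation in time.

The idea that a shared component cancels between samples is not new. It appears in instrumental-variable analysis (Imbens and Rubin 1997), contrastive moment methods (Zou et al. 2013) and two-sample contamination models (Milhaud et al. 2024). Calibrating an offset from the motion of a signal is standard in interferometry (Heydemann 1981). To our knowledge, the consequences for minimax tracking have not been determined.

Our estimator uses split-sample instruments (Angrist and Krueger 1995) and the window selection of Lepski (1990). Its rate for small drift parallels the theory of many weak instruments (Chao and Swanson 2005). Our main lower bound matches contaminated laws outside a negligible tail, a device also used by Luo and Gao (2024). Section 4.3 uses minimum-distance estimation (Donoho and Liu 1988) and polynomial test functions of the kind used by Wu and Yang (2020).

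### 1.3 Significance of this paper

#### 1.3.1 Minimax relation between robustness and adaptivity

Theorem 2 gives the minimax error for gradual and for abrupt changes, up to logarithmic factors. It shows how much motion is needed to beat the bias $\varepsilon$, and how much is needed to recover the rate for clean data. Theorem 3 shows that the effect survives when the outliers move slowly. It interpolates between fixed noise and freely varying noise.

#### 1.3.2 Efficient algorithm for arbitrary noise

We propose *self-calibrating truncation* (SCT). Like SRA, it discards observations of large norm. This alone can leave a bias of order $\varepsilon\sqrt d$. SCT estimates that bias from the motion of the stream and subtracts it. Theorem 1 bounds its error for every path in the unit ball and every fixed $\alpha>0$.

## 2 Preliminaries

In this section we state the model and three known inequalities.

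### 2.1 Problem setting

The observations $y_1,\dots,y_T\in\mathbb R^d$ are independent, with
$$y_t\sim\alpha f(\cdot-\theta_t)+\varepsilon Q,\qquad\varepsilon=1-\alpha.\tag{1}$$
At the current time $T\ge6$ we wish to estimate $\theta_T$.

**Assumption 1.**

- (a) $Q$ is an arbitrary unknown distribution, and $\alpha\ge\alpha_0$ for a fixed $\alpha_0>0$.
- (b) $f$ is the unknown law of a centered vector $\xi$ with $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}$ for all $z$.
- (c) $\|\theta_t\|\le1$ for all $t$.

Any other fixed radius reduces to (c) by rescaling. The letters $C,c$ denote positive constants that depend only on $\alpha_0$, unless stated otherwise. We put $\Lambda=\log T$ and $\tilde d=d\Lambda^3$. We write $\varphi_x$ for the density of $N(x,I)$ and TV for total variation distance.

The *speed*, *spread* and *range* of a path are, respectively,
$$\max_t\|\theta_{t+1}-\theta_t\|,\qquad\min_m\Big(\frac1T\sum_t\|\theta_t-m\|^2\Big)^{1/2},\qquad R=\max_{s,t}\|\theta_s-\theta_t\|.$$
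For a class $\Theta$ of paths and a given $\alpha$, the minimax risk is
$$\mathcal R(\Theta)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,f,\,Q}\mathbb E\|\hat\theta-\theta_T\|.$$

### 2.2 Known inequalities

**(P)** (Pinelis 1994, Theorem 3.5.) Let $Z_i$ be independent vectors in a Hilbert space with $\|Z_i\|\le a_i$. With probability at least $1-2T^{-8}$,
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le8\Big(\Lambda\sum_ia_i^2\Big)^{1/2}.$$

**(V)** For a signed measure $\sigma$, let $\|\sigma\|_H$ be the supremum of $|\sigma(H)|$ over halfspaces $H$. Let $\hat P$ be the empirical measure of $n$ independent points of $\mathbb R^d$. With probability at least $1-T^{-2}$,
$$\|\hat P-\mathbb E\hat P\|_H\le C\sqrt{(d+\Lambda)/n}.$$
This is the VC inequality (Vershynin 2018, Section 8.3) combined with the bounded-differences inequality. Neither proof uses identical distribution.

**(A)** Let $\rho\le1$, and let laws $P_x$ be indexed by $x\in\{\pm\rho/\sqrt m\}^m$. Suppose that $\mathrm{TV}(P_x,P_{x'})\le3/4$ whenever $x$ and $x'$ differ in one coordinate. Then every estimator satisfies $\max_x\mathbb E_x\min\{1,\|\hat x-x\|\}\ge c\rho$. This is Assouad's lemma (Tsybakov 2009, Theorem 2.12), applied after rounding $\hat x$ to the nearest vertex.

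## 3 Proposed algorithm

### 3.1 Truncation and calibration

Let $\gamma=9\sqrt\Lambda$, and define
$$G(y)=y\,\mathbf 1\{\|y\|\le\gamma\sqrt d\},\qquad g_z(y)=\langle z,y\rangle\,\mathbf 1\{|\langle z,y\rangle|\le\gamma\|z\|\}.$$
Inliers are almost never truncated. Hence, up to a negligible error,
$$\theta_t=\beta^*\,\mathbb EG(y_t)-b^*,\qquad\beta^*=1/\alpha,\quad b^*=(\varepsilon/\alpha)\,\mathbb E_QG.$$
The pair $(\beta^*,b^*)$ does not depend on $t$. We can therefore learn it from the whole past, and use a short window only for $\mathbb EG(y_T)$.

### 3.2 Calibration equations

A *design* $D$ consists of $K\ge2$ disjoint, equally spaced time intervals in $\{1,\dots,T\}$, each of length $3n$. We call these intervals *blocks*. There are at most $T^4$ designs. Split the blocks into $N=nK$ triples of consecutive observations $(y_i^0,y_i^1,y_i^2)$, and let $j(i)$ be the block containing triple $i$.

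The first members of the triples provide a guess of the direction of motion. Let $z_j$ be the average of $G(y_i^0)$ over block $j$, and put
$$w_j=z_j-\frac1K\sum_{j'}z_{j'},\qquad\omega^2=\frac1K\sum_j\|w_j\|^2,\qquad h_j=\frac1K\sum_{j'}g_{z_j-z_{j'}}.$$
The function $h_j$ is bounded, and it equals $\langle w_j,\cdot\rangle$ on typical inliers. Since $g_{-z}=-g_z$, we also have
$$\sum_jh_j(y)=0\qquad\text{for every }y\in\mathbb R^d.\tag{2}$$
This identity makes arbitrary outliers cancel exactly in expectation. It would fail if we truncated $\langle w_j,\cdot\rangle$ directly.

Write $\operatorname{avg}$ for the average over $i\le N$ and $a\in\{1,2\}$, and let $a'=3-a$. Put $\bar G=\operatorname{avg}G(y_i^a)$ and, for each fixed $j$, $\bar h_j=\operatorname{avg}h_j(y_i^a)$. Define
$$\begin{aligned}
s_1&=\operatorname{avg}\ h_{j(i)}(y_i^a)\,G(y_i^a),\\
s_2&=\operatorname{avg}\ \big(h_{j(i)}(y_i^a)-\bar h_{j(i)}\big)\big(G(y_i^{a'})-\bar G\big),\\
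X&=\operatorname{avg}\ \big[h_{j(i)}(y_i^a)\,I+G(y_i^a)\,w_{j(i)}^\top\big].
\end{aligned}$$
The *residual* of the design is
$$Z_D(\beta,b)=s_1-\beta s_2-X(\beta\bar G-b).$$
It is affine in $(\beta,b)$, and we shall see that it nearly vanishes at $(\beta^*,b^*)$.

### 3.3 SCT

**Algorithm 1 (SCT at time $T$).** The input is an interval $[\alpha_-,\alpha_+]\subseteq[\alpha_0,1]$ containing $\alpha$. It is a single point if $\alpha$ is known.

1. *Calibrate.* Over $\beta\in[1/\alpha_+,1/\alpha_-]$ and $\|b\|\le\gamma\sqrt d/\alpha_0$, minimize
$$\max_D\ \sqrt N\,\|Z_D(\beta,b)\|/\omega$$
to within an additive error of $1$. The maximum runs over designs with $N\ge\tilde d$ and $\omega>0$, and is zero if there are none. Call the result $(\hat\beta,\hat b)$.
2. *Choose a window.* Let $A_n$ be the average of $G$ over the last $n$ observations. Let $\hat n$ be the largest $n\le T$ such that $\|A_n-A_m\|\le4\gamma^2\sqrt{d/m}$ for all $m\le n$.
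3. *Correct.* Output the projection $\hat\theta_T$ of $\hat\beta A_{\hat n}-\hat b$ onto the unit ball.

Step 1 is a second-order cone program, so SCT runs in time polynomial in $d$ and $T$. It stores the stream, and we have not tried to optimize its cost.

## 4 Convergence analysis

In this section we bound the error of SCT and prove matching lower bounds. The proofs are in Appendix A. Assumption 1 is in force in Sections 4.1 and 4.2.

### 4.1 Upper bound of the tracking error

Put
$$\Gamma=\sqrt{\tilde d}+\Big(\sum_t\|\theta_{t+1}-\theta_t\|^4\Big)^{1/2}.$$
All statements of this subsection hold on a single event of probability at least $1-1/T$.

**Lemma 1.** *Every design with $N\ge\tilde d$ satisfies $\|Z_D(\beta^*,b^*)\|\le C\omega\Gamma/\sqrt N$.*

The proof is in Appendix A.1. The lemma holds whether or not the design suits the path. This is why SCT can impose all designs at once.

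For a design $D$, let $m_j$ be the average of $\theta_t$ over block $j$. Let $\Delta_D^2=K^{-1}\sum_j\|m_j-\bar m\|^2$, where $\bar m$ is the average of the $m_j$. We call $D$ *resolving* if $\Delta_D>0$ and the root mean square, over $t\in D$, of the distance from $\theta_t$ to its block mean is at most $\Delta_D/100$. Define
$$F(D)=\frac{\Gamma}{\sqrt N}\cdot\frac{\Delta_D+\sqrt{\tilde d/n}}{\Delta_D^2},$$
and let $R_D$ be the diameter of $\{\theta_t:t\in D\}$.

The error that the calibration makes at a point $\theta$ is
$$e(\theta)=\alpha\hat\beta(\theta+b^*)-\hat b-\theta.$$
It is affine in $\theta$, with scalar slope $\eta=\alpha\hat\beta-1$.

**Lemma 2.** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. If $D$ is resolving and $F(D)\le c_1$, then*
$$\|e(\theta_t)\|\le C_1\big(F(D)+|\eta|R_D\big)\qquad\text{for all }t\in D.$$

The proof is in Appendix A.2. Combining the lemma with the choice of window gives the following theorem.

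**Theorem 1.** *For every path, with probability at least $1-1/T$,*
$$\|\hat\theta_T-\theta_T\|\le C\left[\min_{n\le T}\Big(\sqrt{\tilde d/n}+\max_{t>T-n}\|\theta_t-\theta_T\|\Big)+\min_{D\text{ resolving}}F(D)+|\eta|R\right].$$
*Moreover $|\eta|\le C(\alpha_+-\alpha_-)$. In particular, the last term vanishes if $\alpha$ is known.*

The proof is in Appendix A.3. The first term is the error of the best window on clean data. The second replaces the bias $\varepsilon$, and it is small if the path has moved enough at any time in the past.

**Corollary 1 (gradual change).** *Suppose the path has speed at most $v$ and spread at least $\Delta$, and $Tv^4\le d$. Then*
$$\|\hat\theta_T-\theta_T\|\le C\left[(\tilde dv)^{1/3}+\sqrt{\frac{\tilde d}{T\Delta^2}}+\sqrt{\frac{\tilde d^2v}{T\Delta^5}}+\min\Big\{(\alpha_+-\alpha_-)R,\ \sqrt{\tilde dv/R^3}\Big\}\right].$$

The last term is the cost of not knowing $\alpha$. It never exceeds $(\tilde dv)^{1/5}$, and the first term absorbs it once $R\ge(\tilde dv)^{1/9}$.

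**Corollary 2 (abrupt change).** *Suppose the mean equals $\theta^1$ for $n_1$ steps and then $\theta^2$ for $n_2=T-n_1$ steps, with $\|\theta^1-\theta^2\|\ge\Delta$. Put $n_\wedge=\min(n_1,n_2)$. Then*
$$\|\hat\theta_T-\theta_T\|\le C\Big[\sqrt{\tilde d/(n_\wedge\Delta^2)}+(\alpha_+-\alpha_-)R\Big].$$

Both corollaries are proved in Appendix A.4.

### 4.2 Minimax rate

The usual two-point argument for contaminated data cannot detect the dependence on $d$. We build exponentially many noise distributions instead, and hide the direction of motion behind a prior. Write $\mathbb R^d=\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $d_1=\lfloor d/2\rfloor$.

**Lemma 3.** *Let $d\ge3$ and $\varepsilon>0$. Let $(\delta_t)$ be a finitely supported random path in $\mathbb R^{d_1}$ with $\|\delta_t\|\le1/2$. Let $\xi_s$ be independent standard Gaussian vectors. Suppose that*
$$\sum_t\mathbb E\big[\langle\delta_t,\delta_t'\rangle+\langle\delta_t,\delta_t'\rangle^2\big]\le J$$
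*whenever each $\delta_t'$ is a fresh draw from the posterior of $\delta_t$ given some randomized function $O_t$ of $(\delta_s+\xi_s)_{s\le T}$. Let $\Theta$ contain every path $\theta_t=(\delta_t,x)$ with $(\delta_t)$ in the support and $\|x\|\le1/2$. Then*
$$\mathcal R(\Theta)\ge c\min\big\{\varepsilon/\sqrt\Lambda,\ \sqrt{d/J}\big\}.$$

The proof is in Appendix A.5. We can now state the main result.

**Theorem 2.** *Let $d\ge3$ and $\alpha\in[\alpha_0,1)$. In each of the two cases below,*
$$c\,\Lambda^{-1/2}\min\{1,\Psi\}\ \le\ \mathcal R(\Theta)\ \le\ C\Lambda^3\min\{1,\Psi\}.$$

*(a) $\Theta$ consists of the paths with speed at most $v$ and spread at least $\Delta$, where $Tv^4\le d$ and $0<v\le\Delta\le\min\{1/10,vT/22\}$. Here*
$$\Psi=(dv)^{1/3}+\sqrt{\frac dT}+\min\left\{\varepsilon,\ \sqrt{\frac d{T\Delta^2}}+\sqrt{\frac{d^2v}{T\Delta^5}}\right\}.$$

*(b) $\Theta$ consists of the paths of Corollary 2, where $0<\Delta\le1/2$. Here*
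$$\Psi=\sqrt{\frac d{n_2}}+\min\left\{\varepsilon,\ \sqrt{\frac d{n_\wedge\Delta^2}}\right\}.$$

*The lower bounds hold even for $f=N(0,I)$. SCT attains the upper bounds whenever the minimum in $\Psi$ is smaller than $\varepsilon$.*

The proof is in Appendix A.6. As an example, fix $d$ and $\varepsilon$, and take $v=T^{-1/2}$ and $\Delta=T^{-a}$. Up to logarithms, there are three regimes.

| Spread exponent | Minimax error | Effect of the outliers |
|---|---|---|
| $0<a\le7/30$ | $T^{-1/6}$ | none on the rate |
| $7/30<a<3/10$ | $T^{-(3-10a)/4}$ | a slower rate |
| $3/10\le a\le1/2$ | $\varepsilon$ | the classical bias |

Since $7/30>1/6$, a drift much smaller than the tracking error can already neutralize the outliers.

### 4.3 Effect of moving outliers

We now let the noise distribution move. We also drop the bound on the means and consider Gaussian mixtures, the model in the experiments of Fukushima et al. (2020). Let the observations be independent, with
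$$y_t\sim\alpha f_t+\varepsilon Q_t,\qquad f_t=\sum_{i=1}^kp_i\,N(\mu_{i,t},I),\qquad p_i\ge p_0,\quad\alpha\in[\alpha_0,1).$$
In this subsection, constants may also depend on $k$ and $p_0\in(0,1/k]$. The loss is $\min\{1,\max_i\|\hat\mu_i-\mu_{i,T}\|\}$ under the best relabeling.

**Assumption 2.**

- (a) Each $\mu_{i,t}$ has speed at most $v$.
- (b) For some unknown lag $s\le L$, the $2k$ points $\mu_{i,T}$ and $\mu_{i,T-s}$ are at mutual distances at least $1$.
- (c) $\mathrm{TV}(Q_t,Q_{t+1})\le\nu$ for all $t$.

**Lemma 4.** *Let $\sigma=\sum_{i\le m}a_iN(x_i,I)$, where $|a_i|\ge a>0$ and the $x_i$ are at mutual distances at least $1$. Let $\sigma'=\sum_{i\le m}a_i'N(x_i',I)$, with arbitrary centers and real coefficients. If $\|\sigma-\sigma'\|_H\le c$, then after relabeling*
$$\|x_i-x_i'\|\le C\|\sigma-\sigma'\|_H\quad\text{and}\quad a_ia_i'>0\qquad\text{for all }i.$$
*Here $c$ and $C$ depend only on $m$ and $a$.*

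The proof is in Appendix A.7.

**Theorem 3.** *Let $d\ge2$, let $L\ge2/v$ be an integer, and let $T\ge2L$. Under Assumption 2, the minimax expected loss lies between $c\min\{1,\Psi\}$ and $C\Lambda^{1/3}\min\{1,\Psi\}$, where*
$$\Psi=(dv)^{1/3}+\varepsilon\min\{1,\nu L\}.$$
*The upper bound needs no knowledge of $\alpha$, $\nu$ or the weights $p_i$.*

*Suppose instead that $Q_t$ is constant and that $f_t$ changes once, at an unknown time, with the $2k$ means at mutual distances at least $1$. Then expected loss $C\sqrt{(d+\Lambda)/n_\wedge}$ is attainable without knowledge of $\alpha$.*

The proof is in Appendix A.8. For a signal in steady motion we have $L\asymp1/v$, and the rate becomes
$$(dv)^{1/3}+\varepsilon\min\{1,\nu/v\}.$$
The first term is the price of adaptivity and the second is the price of robustness. Faster drift raises the first and lowers the second.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax error of tracking a mean through arbitrary time-invariant outliers, for gradual and for abrupt changes. The classical bias $\varepsilon$ persists only if the signal hardly moves. For Gaussian mixtures with moving outliers, it returns in proportion to the speed of the outliers relative to the signal.

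Several questions remain. We have not determined the logarithmic factors or the dependence on $\alpha_0$, and Theorem 2 does not cover $Tv^4>d$. We have not shown that the cost of an unknown $\alpha$ in Corollary 1 is optimal for paths of small range. Finally, we do not know whether the rate of Theorem 3 is attainable in polynomial time.

## Appendix A: Proofs for Section 4

In A.1–A.4 we may assume $d\le T$, since otherwise the statements are vacuous or trivial. We apply (P) at most $2K+8$ times per design and once per window, so at most $T^6$ times in all. We work on the event that every application succeeds, which has probability at least $1-1/T$. Matrix norms are operator norms unless stated otherwise.

### A.1 Proof of Lemma 1

**Effect of truncation.** Assumption 1(b) gives $\mathbb Ee^{\langle u,\xi\rangle^2/4}\le\sqrt2$ for unit vectors $u$. By Jensen's inequality, $\mathbb Ee^{\|\xi\|^2/(4d)}\le\sqrt2$. So for fixed $z$, an inlier is truncated by $G$ or $g_z$ with probability at most $4T^{-16}$. Let $\Sigma$ be the covariance of $\xi$. Hölder's inequality yields
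$$\begin{aligned}
\mathbb EG(y_t)&=\alpha(\theta_t+b^*)+O(T^{-7}),\\
\mathbb Eg_z(y_t)&=\alpha\langle z,\theta_t\rangle+\varepsilon\mathbb E_Qg_z+O(\|z\|T^{-7}),\\
\mathbb E[g_z(y_t)G(y_t)]&=\alpha\langle z,\theta_t\rangle\theta_t+\alpha\Sigma z+\varepsilon\mathbb E_Q[g_zG]+O(\|z\|T^{-7}).
\end{aligned}\tag{3}$$
More precisely, the first remainder has norm at most $3\sqrt d\,T^{-8}$.

**Conditional means.** Fix a design with $\lambda:=\sqrt{\tilde d/N}\le1$, and condition on the observations $y_i^0$. Let $\theta_i^a$ be the parameter of $y_i^a$. Put $\bar\theta=\operatorname{avg}\theta_i^a$ and $\delta_i^a=\theta_i^a-\bar\theta$. Define three quantities, each linear in $w$:
$$\begin{aligned}
X^\circ(w)&=\alpha\operatorname{avg}\big[\langle w_{j(i)},\delta_i^a\rangle I+\delta_i^aw_{j(i)}^\top\big],\\
q(w)&=\operatorname{avg}\langle w_{j(i)},\delta_i^a\rangle\delta_i^a,\\
q'(w)&=\operatorname{avg}\langle w_{j(i)},\delta_i^a\rangle\delta_i^{a'}.
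\end{aligned}$$
Apply (3) with $z=z_j-z_{j'}$ and average. The terms involving $Q$ and $\Sigma$ vanish, by (2) and because $\sum_jw_j=0$. Up to errors $O(\omega T^{-7})$, we obtain
$$\mathbb EX=X^\circ,\qquad\mathbb Es_1=\alpha\operatorname{avg}\langle w_{j(i)},\theta_i^a\rangle\theta_i^a=X^\circ\bar\theta+\alpha q.$$
Let $s_2'$ be $s_2$ with $\bar h_j$ and $\bar G$ replaced by their conditional means. The two factors in each of its terms are independent. Up to the remainders in (3), their means are $\alpha\langle w_{j(i)},\delta_i^a\rangle$ and $\alpha\delta_i^{a'}$. Hence $\mathbb Es_2'=\alpha^2q'+O(\omega T^{-7})$.

**Deviations.** We have $\|G\|\le\gamma\sqrt d$ and $|h_j|\le\gamma(\|w_j\|+\omega)$. By (P),
$$\|\bar G-\mathbb E\bar G\|\le C\gamma\sqrt{d\Lambda/N},\qquad|\bar h_j-\mathbb E\bar h_j|\le C\gamma(\|w_j\|+\omega)\sqrt{\Lambda/N}.$$
It follows that $\|s_2-s_2'\|\le C\omega\lambda$.

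Next apply (P), with one summand per triple, to $s_1$, to $s_2'$, to the scalar part of $X$, and to its matrix part in Frobenius norm. This gives
$$\begin{gathered}
\|s_1-X^\circ\bar\theta-\alpha q\|+\|s_2-\alpha^2q'\|+\|X-X^\circ\|\le C\omega\lambda,\\
\|\bar G-\alpha(\bar\theta+b^*)\|\le C\lambda.
\end{gathered}\tag{4}$$
In particular $\|X\|\le C\omega$. Substituting (4) into the residual gives
$$Z_D(\beta^*,b^*)=\alpha(q-q')+O(\omega\lambda).$$
Finally,
$$q-q'=\frac1{2N}\sum_i\langle w_{j(i)},\theta_i^1-\theta_i^2\rangle(\theta_i^1-\theta_i^2).$$
By Cauchy–Schwarz, this has norm at most $\omega\Gamma/\sqrt N$. Since also $\lambda\le\Gamma/\sqrt N$, the lemma follows. ∎

### A.2 Proof of Lemma 2

Write $F=F(D)$, and keep the notation of A.1. Since $\Delta_D\le1$ and $F\le c_1$, we have $\lambda\le c_1\Delta_D\le1$. Hence $N\ge\tilde d$.

**The vectors $w_j$.** Put $\zeta_j=z_j-\mathbb Ez_j$ and $w_j^\circ=\mathbb Ew_j$, so that $w_j=w_j^\circ+\zeta_j-\bar\zeta$. Put $\mu_j=m_j-\bar m$.

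Averaging over blocks and centering do not increase a root mean square. Since $D$ is resolving, (3) shows that for small $c_1$ both families
$$\delta_i^a-\mu_{j(i)}\qquad\text{and}\qquad w_j^\circ/\alpha-\mu_j$$
have root mean square at most $\Delta_D/30$. By (P), $\|\zeta_j\|\le C\sqrt{\tilde d/n}$ for all $j$. Therefore $\omega\le C(\Delta_D+\sqrt{\tilde d/n})$, and
$$(\omega+\Delta_D)\,\Gamma/\sqrt N\le CF\Delta_D^2.\tag{5}$$

**Cancellation of their noise.** The $\zeta_j$ may be much larger than $\Delta_D$, so we need cancellation across blocks. Let $\bar\delta_j$ and $B_j$ be the averages of $\delta_i^a$ and $\delta_i^{a'}(\delta_i^a)^\top$ over block $j$. The norms of both families have root mean square at most $C\Delta_D$. Put $M=K^{-1}\sum_j\bar\delta_j\zeta_j^\top$. Since $\sum_j\bar\delta_j=0$,
$$X^\circ(\zeta-\bar\zeta)=\alpha\big[(\operatorname{tr}M)I+M\big],\qquad q'(\zeta-\bar\zeta)=\frac1K\sum_j(B_j-\bar B)\zeta_j.$$
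Each of $M$, $\operatorname{tr}M$ and the last vector is a sum of $N$ independent centered terms. The squared bounds on these terms add up to at most $C\gamma^2d\Delta_D^2/N$. By (P),
$$\|X^\circ(\zeta-\bar\zeta)\|+\|q'(\zeta-\bar\zeta)\|\le C\Delta_D\lambda.\tag{6}$$

**Invertibility of $X$.** By Cauchy–Schwarz, $X^\circ(w^\circ)$ is within $\alpha^2\Delta_D^2/4$ of
$$\alpha^2\Big(\Delta_D^2I+\frac1K\sum_j\mu_j\mu_j^\top\Big)\succeq\alpha^2\Delta_D^2I.$$
Also $\|\delta_i^a\|\le R_D$, so $\|q'(w^\circ)\|\le CR_D\Delta_D^2$. Combining these facts with (4)–(6), for small $c_1$, gives
$$\sigma_{\min}(X)\ge\alpha^2\Delta_D^2/2,\qquad\|s_2\|\le C\Delta_D^2(R_D+F).\tag{7}$$
In particular $X\ne0$, so $\omega>0$ and $D$ is used in Step 1.

**Conclusion.** The pair $(\beta^*,b^*)$ is feasible in Step 1. So by Lemma 1, the residuals at $(\beta^*,b^*)$ and $(\hat\beta,\hat b)$ both have norm at most $C\omega\Gamma/\sqrt N$. Their difference is
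$$(\hat\beta-\beta^*)s_2+X\big[(\hat\beta-\beta^*)\bar G-(\hat b-b^*)\big].$$
By (4), the bracket equals $e(\bar\theta)+O(\lambda)$. Using (5), (7) and $|\eta|\le C$, we obtain $\|e(\bar\theta)\|\le C(F+|\eta|R_D)$. For $t\in D$ we have $\|e(\theta_t)-e(\bar\theta)\|\le|\eta|R_D$, which completes the proof. ∎

### A.3 Proof of Theorem 1

Put $r_n=\gamma^2\sqrt{d/n}$, $o_n=\max_{t>T-n}\|\theta_t-\theta_T\|$ and $A^*=\alpha(\theta_T+b^*)$. By (P) and (3),
$$\|A_n-A^*\|\le r_n+o_n\qquad\text{for all }n.$$
Let $n^*$ be the largest $n$ with $o_n\le r_n$. For $m\le n^*$ we have $\|A_m-A^*\|\le2r_m$. So $n^*$ passes the test of Step 2. Hence $\hat n\ge n^*$ and $\|A_{\hat n}-A^*\|\le6r_{n^*}$.

If $n\le n^*$, then $r_n\ge r_{n^*}$. If $n>n^*$, then $o_n\ge o_{n^*+1}>r_{n^*}/\sqrt2$. Therefore $r_{n^*}\le\sqrt2\min_n(r_n+o_n)$.

By definition, $\hat\beta A^*-\hat b=\theta_T+e(\theta_T)$. Let $D$ be resolving. If $F(D)\le c_1$, Lemma 2 gives $\|e(\theta_T)\|\le C(F(D)+|\eta|R)$. If $F(D)>c_1$, the claimed bound holds because the error is at most $2$. The bound on $|\eta|$ follows from the constraint on $\hat\beta$. ∎

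### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Since $Tv^4\le d$, we have $\Gamma\le2\sqrt{\tilde d}$. The first term of Theorem 1 is at most $C[(\tilde dv)^{1/3}+\sqrt{\tilde d/T}]$, and $\Delta\le1$. The claimed bound decreases in $\Delta$, so we may take $\Delta$ to be the actual spread. If $\Delta<1000v$, the third term of the claimed bound exceeds a positive constant and there is nothing to prove.

Otherwise take $n=\lfloor\Delta/(1000v)\rfloor$ and $K=\lfloor T/(3n)\rfloor$ adjacent blocks starting at time $1$. Since $\Delta\le vT$, we have $K\ge2$ and $N\ge T/6$. Each leftover $\theta_t$ lies within $6nv$ of $m_K$. Hence
$$\Delta^2\le4\Delta_D^2+72(nv)^2,$$
which gives $\Delta_D\ge\Delta/3$. Deviations within a block are at most $3nv\le\Delta_D/100$. So $D$ is resolving, and
$$F(D)\le C\Big[\sqrt{\tilde d/(T\Delta^2)}+\sqrt{\tilde d^2v/(T\Delta^5)}\Big].$$

It remains to show $|\eta|R\le Cx$, where $x=\sqrt{\tilde dv/R^3}$. We may assume that $x$ is below a small constant, and then $R/v$ is large. Choose $t<t'$ with $\|\theta_t-\theta_{t'}\|=R$, and put $\kappa=1/(8C_1)$. Let $t_1$ be the first time after $t$ with $\|\theta_{t_1}-\theta_t\|\ge\kappa R$.

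Take two blocks starting at $t$ and $t_1$, with $n=\lfloor\kappa R/(2000v)\rfloor$. They are disjoint and lie in $[t,t']$. They form a resolving design $D$ with
$$\Delta_D\ge0.49\kappa R,\qquad R_D\le2\kappa R,\qquad F(D)\le C(x+x^2)\le c_1.$$
The same construction, run backwards from $t'$, gives a design containing $t'$ with the same bounds. By Lemma 2,
$$|\eta|R=\|e(\theta_t)-e(\theta_{t'})\|\le Cx+|\eta|R/2,$$
as required.

**Corollary 2.** Here $\Gamma\le\sqrt{\tilde d}+4$. We may assume $\tilde d\le n_\wedge\Delta^2$ and $n_\wedge\ge3$. Take one block of length $3\lfloor n_\wedge/3\rfloor$ on each side of the change. This design is resolving, with $\Delta_D\ge\Delta/2$ and $F(D)\le C\sqrt{\tilde d/(n_\wedge\Delta^2)}$. Apply Theorem 1 with the window $n_2$. ∎

### A.5 Proof of Lemma 3

Take $f=N(0,I)$ and $x\in\{\pm\rho/\sqrt{d_2}\}^{d_2}$, where
$$\rho=c\min\big\{\varepsilon/\sqrt\Lambda,\sqrt{d/J}\big\}$$
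with $c$ small. Write $y=(y',y'')\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ and $\ell_x=\varphi_x/\varphi_0$.

**The noise distributions.** Let $Q_x$ have density proportional to $\varphi_0(y')(\varphi_0-\alpha\varphi_x)_+(y'')$. Put $\iota=\int(\alpha\varphi_x-\varphi_0)_+$, so that the normalizing constant is $\varepsilon+\iota$. We have $\log(1/\alpha)\ge\varepsilon\ge\rho^2$. So for a standard normal $Z$,
$$\iota\le\Pr(\rho Z+\rho^2/2>\varepsilon)\le e^{-\varepsilon^2/(8\rho^2)}\le\frac1{100T}.$$
The law (1) of $y_t$ is within total variation $\iota$ of the law with density
$$\varphi_{\delta_t}(y')\min\{\alpha\varphi_x,\varphi_0\}(y'')+\varphi_0(y')(\varphi_0-\alpha\varphi_x)_+(y'').$$
We pass to this idealized model, which changes the law of the stream by at most $1/100$ in total variation.

The idealized model has a simple description. Draw $y_t''\sim\varphi_0$ and put $\pi_t=\min\{1,\alpha\ell_x(y_t'')\}$. With probability $\pi_t$ set $y_t'=\delta_t+\xi_t$. Otherwise draw $y_t'$ from $\varphi_0$. After averaging over the path, the density of the stream relative to the standard Gaussian measure is
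$$p_x=\mathbb E_\delta\prod_t\big(1-\pi_t+\pi_t\ell_{\delta_t}(y_t')\big).$$

**Fisher information.** Since $d_2\ge2$, adjacent vertices of the cube are joined by a great-circle arc of length at most $4\rho/\sqrt{d_2}$. Move $x$ along this arc with unit velocity $\dot x$, which is orthogonal to $x$. For fixed data, $p_x$ is positive and Lipschitz along the arc.

Let $\bar\ell_t$ be the average of the function $\ell_{\delta_t}$ under the posterior given $O_t=(y_s)_{s\ne t}$. The score is
$$\sum_t\langle\dot x,y_t''\rangle\,\mathbf 1\{\pi_t<1\}\,\frac{\pi_t(\bar\ell_t(y_t')-1)}{1-\pi_t+\pi_t\bar\ell_t(y_t')}.$$
The variables $\langle\dot x,y_t''\rangle$ are independent standard normals. They are independent of $(y_s',\langle x,y_s''\rangle)_s$, which determines all the other factors. Hence the cross terms in the square of the score have mean zero.

Given $O_t$ and $y_t''$, the vector $y_t'$ has density $(1-\pi_t+\pi_t\bar\ell_t)\varphi_0$. Since $1-\pi_t+\pi_t\bar\ell_t\ge\pi_t\bar\ell_t$, the Fisher information is at most
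$$\sum_t\mathbb E\int\frac{(\bar\ell_t-1)^2}{\bar\ell_t}\,\varphi_0.$$

Fix $t$ and $O_t$. Let $\delta,\delta'$ be independent posterior draws of $\delta_t$, with mean $m$. Jensen's inequality gives $\bar\ell_t(y')\ge e^{\langle m,y'\rangle-1/8}$, so $\varphi_0/\bar\ell_t\le2\varphi_{-m}$.

Put $U=\langle\delta-m,\delta'-m\rangle$. Then $|U|\le1$ and $\mathbb EU=0$, so $\mathbb Ee^U\le1+\mathbb EU^2$. Gaussian integration and Jensen's inequality give
$$\int(\bar\ell_t-1)^2\varphi_{-m}=e^{-\|m\|^2}\mathbb Ee^U-2\mathbb Ee^{-\langle\delta,m\rangle}+1\le\mathbb EU^2+\|m\|^2.$$
Here $\|m\|^2=\mathbb E\langle\delta,\delta'\rangle$. Also
$$\mathbb EU^2=\|\operatorname{Cov}\delta\|_F^2\le\|\mathbb E\delta\delta^\top\|_F^2=\mathbb E\langle\delta,\delta'\rangle^2.$$
Since $O_t$ is a randomized function of $(\delta_s+\xi_s)_s$, the Fisher information is at most $2J$.

**Conclusion.** Integrating along the arc shows that adjacent vertices satisfy
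$$\mathrm{TV}(p_x,p_{x'})\le\|\sqrt{p_x}-\sqrt{p_{x'}}\|_2\le2\rho\sqrt{2J/d_2}\le1/2.$$
In the original model the distance is at most $0.52$, so (A) applies. ∎

### A.6 Proof of Theorem 2

**Upper bounds.** Corollaries 1 and 2, with $\alpha_-=\alpha_+$, give the bounds with the second entry of each minimum. The failure event contributes at most $2/T$ to the risk.

For the entry $\varepsilon$, take a $1/2$-net of the unit sphere with at most $5^d$ points. Choose $\theta$ in the unit ball to minimize
$$\max_{u\text{ in the net}}\Big|\frac1n\sum_{t>T-n}g_u(y_t)-\langle u,\theta\rangle\Big|.$$
By (3) and Hoeffding's inequality, its error is at most $C(\gamma\varepsilon+\sqrt{\tilde d/n}+o_n)$ with probability at least $1-1/T$. Now take the best $n$ for the class.

**The prior for (a).** Let $m=\lceil10\Delta/v\rceil$, so that $m\le11\Delta/v$ and $2m\le T$. Divide time into $\lfloor T/(2m)\rfloor$ periods of length $2m$. On each period let
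$$\delta_t=5\Delta\,\tau_t\,\chi/\sqrt{d_1},\qquad(\tau_t)=\tfrac1m(0,1,\dots,m-1,m,m-1,\dots,1).$$
Here $\chi$ is uniform on $\{\pm1\}^{d_1}$ and is drawn afresh in each period. Put $\delta_t=0$ at leftover times.

Then $\|\delta_t\|\le1/2$, and the speed is at most $v/2$. The profile $\tau$ has variance at least $1/12$, and the periods cover at least half of the time. So the squared spread is at least $25\Delta^2/24$, and all the paths required by Lemma 3 belong to $\Theta$.

**Bounding $J$.** Each summand in Lemma 3 is trivially at most $C\Delta^2$. For a second bound, let $\chi$ be the sign vector of the period containing $t$, and let $\chi'$ be a posterior draw given $O_t$. By data processing, the mutual information satisfies
$$\mathcal I:=I(\chi;O_t)\le\tfrac12\sum_{s\text{ in the period}}\|\delta_s\|^2\le25m\Delta^2.$$
The coordinates of $\chi$ are independent, so Pinsker's inequality gives
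$$\mathbb E\langle\chi,\chi'\rangle=\sum_i\mathbb E\big(\mathbb E[\chi_i\mid O_t]\big)^2\le2\sum_iI(\chi_i;O_t)\le2\mathcal I.$$
For independent uniform sign vectors, $\mathbb E\exp(\langle\chi,\chi'\rangle^2/(4d_1))\le\sqrt2$. Since $I(\chi;\chi')\le\mathcal I$, the Donsker–Varadhan inequality gives
$$\mathbb E\langle\chi,\chi'\rangle^2\le d_1(4\mathcal I+2).$$
Hence each summand is at most
$$C\big[\Delta^2\mathcal I+\Delta^4(\mathcal I+1)\big]/d\le Cm\Delta^4/d\le C\Delta^5/(dv).$$
We may therefore take $J=CT\min\{\Delta^2,\Delta^5/(dv)\}$. Lemma 3 yields the last term of $\Psi$, up to the factor $c\Lambda^{-1/2}$.

**The tracking terms of (a).** Fix one of the paths $(\delta_t)$ and one $Q$. For $x\in\{\pm\rho/\sqrt{d_2}\}^{d_2}$, put
$$\theta_t=\Big(\delta_t,\ \big(1-\tfrac{(T-t)v}{2\rho}\big)_+x\Big).\tag{8}$$
These paths lie in $\Theta$ if $\rho\le1/2$. By convexity, the Kullback–Leibler divergence between the streams of adjacent vertices is at most
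$$\frac{2\rho^2}{d_2}\min\{T,\ 2\rho/v+1\}.$$
This is at most $1$ for $\rho=c\min\{1,\max\{(dv)^{1/3},\sqrt{d/T}\}\}$. Pinsker's inequality and (A) give $\mathcal R(\Theta)\ge c\rho$. Averaging the two lower bounds proves (a).

**Lower bound for (b).** Let $\delta_t=\Delta e_1$ on the shorter segment and $\delta_t=0$ on the other. Lemma 3 applies with $J=2n_\wedge\Delta^2$ and gives the second term of $\Psi$.

For the first term, keep this path and fix $Q$. Let the last $d_2$ coordinates be $0$ before the change and $x$ after it. Then apply (A) with $\rho=c\min\{1,\sqrt{d/n_2}\}$. ∎

### A.7 Proof of Lemma 4

Put $\kappa=\|\sigma-\sigma'\|_H$. Fix $i$ and translate so that $x_i=0$. Let $S$ be the list of the other $2m-1$ centers of $\sigma$ and $\sigma'$. There is a unit vector $u$ with $|\langle u,x\rangle|\ge c\|x\|$ for all $x\in S$. Indeed, a random unit vector in a subspace of dimension at most $2m$ containing $S$ works with positive probability.

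For a sublist $S'$ of $S$, define
$$P_{S'}(s)=e^{-s^2/4}\prod_{x\in S'}\frac{s-\langle u,x\rangle}{1+|\langle u,x\rangle|}.$$
The polynomial factor has bounded degree and bounded coefficients. For any polynomial $p$ and a standard normal $Z$,
$$\mathbb E\big[p(s+Z)e^{-(s+Z)^2/2}\big]=2^{-1/2}e^{-s^2/4}\,\mathbb Ep(s/2+Z/\sqrt2).$$
The map $p\mapsto\mathbb Ep(s/2+Z/\sqrt2)$ is triangular and invertible. So there is a function $g(s)=p(s)e^{-s^2/2}$ with $\mathbb Eg(s+Z)=P_{S'}(s)$ and $\int|g'|\le C$. Integration by parts gives
$$\Big|\int g(\langle u,y\rangle)\,d(\sigma-\sigma')\Big|\le C\kappa.\tag{9}$$

Take $S'=S$. Only the component at $x_i$ contributes to (9). By the separation of the centers of $\sigma$,
$$\prod_j\min\{1,\|x_j'-x_i\|\}\le C\kappa.$$
For small $\kappa$, every $x_i$ therefore has some $x_j'$ within distance $1/4$. By separation this matching is a bijection, and we relabel accordingly. The factors with $j\ne i$ are then at least $3/4$, so $\|x_i'-x_i\|\le C\kappa$.

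Now let $S'$ be $S$ without $x_i'$. Then (9) reads
$$\big|a_iP_{S'}(0)-a_i'P_{S'}(\langle u,x_i'\rangle)\big|\le C\kappa.$$
Here $|P_{S'}(0)|\ge c$, and the two values of $P_{S'}$ differ by at most $C\kappa$. Hence $a_ia_i'>0$ for small $\kappa$. ∎

### A.8 Proof of Theorem 3

**Upper bound.** Put $r=((d+\Lambda)v)^{1/3}$ and $\kappa=r+\varepsilon\min\{1,\nu L\}$. We may assume that $\kappa$ is below a small constant. Let $n=\lceil r/v\rceil\le L$, and let $\hat P_t$ be the empirical measure of the $n$ observations ending at time $t$. By (V) and Assumption 2(a),(c), with probability at least $1-1/T$,
$$\|\hat P_T-\hat P_{T-s}-\alpha(f_T-f_{T-s})\|_H\le C\kappa\qquad\text{for all }s\le L.$$

Let $\mathcal G$ be the set of nonnegative combinations of $k$ laws $N(x,I)$. Choose $\sigma_+\in\mathcal G$ that minimizes, to within $r$,
$$\max_{s\le L}\ \inf_{\sigma_-\in\mathcal G}\|\hat P_T-\hat P_{T-s}-\sigma_++\sigma_-\|_H,$$
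and output its centers. The choice $\alpha f_T$ has value at most $C\kappa$. So for the lag $s$ of Assumption 2(b), some $\sigma_-\in\mathcal G$ satisfies
$$\|\alpha(f_T-f_{T-s})-(\sigma_+-\sigma_-)\|_H\le C\kappa.$$
Apply Lemma 4 with $m=2k$. The matching preserves signs, so the centers of $\sigma_+$ lie within $C\kappa$ of the $\mu_{i,T}$. The failure event contributes at most $1/T\le v\le r$.

**Abrupt change.** For $m\le T/2$, let $\hat\sigma_m$ be the empirical measure of the last $m$ observations minus that of the first $m$. By (V), with probability at least $1-1/T$, the measure $\sigma=\alpha(f_T-f_1)$ satisfies
$$\|\hat\sigma_m-\sigma\|_H\le C\sqrt{(d+\Lambda)/m}$$
for all $m\le n_\wedge$. Take the largest $\hat n$ such that some $\sigma=\sigma_+-\sigma_-$, with $\sigma_\pm\in\mathcal G$, satisfies these inequalities for all $m\le\hat n$. Output the centers of $\sigma_+$. Since $\hat n\ge n_\wedge$, the inequality at $m=n_\wedge$ and Lemma 4 give the claim.

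**Lower bound.** Let $\mu_{i,t}=(2i+t/L)e_1$. These means have speed at most $v/2$ and satisfy Assumption 2(b) with $s=L$. Add the ramp of (8) to all components, in the $d-1$ coordinates orthogonal to $e_1$, and keep the noise fixed. The argument following (8) gives the lower bound $c\min\{1,(dv)^{1/3}\}$.

For the second term, return to the unperturbed means and put $\rho=\varepsilon\min\{1,\nu L\}$. Let $f_t'$ be $f_t$ shifted by $\rho e_2$, and let $\psi_t=f_t'-f_t$ be the difference of the densities. Its positive and negative parts $\psi_t^\pm$ have a common mass $\iota\le\rho$, which does not depend on $t$. Define probability densities by
$$\varepsilon Q_t=\alpha\psi_t^++(\varepsilon-\alpha\iota)\varphi_0,\qquad\varepsilon Q_t'=\alpha\psi_t^-+(\varepsilon-\alpha\iota)\varphi_0.$$
Then $\alpha f_t+\varepsilon Q_t=\alpha f_t'+\varepsilon Q_t'$ for every $t$. Moreover,
$$\|\psi_{t+1}^\pm-\psi_t^\pm\|_1\le\|\psi_{t+1}-\psi_t\|_1\le\frac\rho L\,\|\partial_1\partial_2\varphi_0\|_1\le\varepsilon\nu.$$
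So both sequences of noise distributions satisfy Assumption 2(c). The two streams have the same law, while their means differ by $\rho e_2$. Every estimator therefore has expected loss at least $\rho/2$ on one of them. ∎
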